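# When Heavy-Tailed Weight Spectra Determine Test Loss: An Exact Formula for Interpolating Last Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two statistics of a trained weight matrix are used to predict model quality without data: the power-law exponent $\alpha$ of its spectrum, and the Bayes free energy of Wilson et al. (2026). We prove an exact formula for the test loss in which both appear. In our setting, a last layer interpolates $n$ samples on top of fixed, possibly nonlinear, features. Its $m\approx\gamma n$ outputs are independent draws of a Gaussian process with unknown covariance. We assume source and capacity conditions with a matching Bayes rate, and convergence of the rescaled weight spectrum.

The limiting spectrum is then either bounded ($\alpha=\infty$) or has an exact power-law tail. For $\alpha>2$, the calibrated test cross-entropy in excess of the Bayes optimum converges, outside a set of sample sizes of density zero. The limit is the free energy of the weights, minus an explicit sampling term, minus the free energy of the Pareto law with exponent $\alpha$. It depends only on $\gamma$ and the shape of the spectrum.

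We verify all assumptions for deep ReLU kernels on spheres and for a class of Gaussian power-law features. For the Gaussian class, the formula holds along all sample sizes, extends to $\alpha\le2$ below a saturation threshold, and gives the ratio of test error to Bayes error. In that class, neither statistic alone ranks all models correctly.

## 1 Introduction

A trained network is often available when its training data are not. Heavy-Tailed Self-Regularization (HT-SR) proposes that its quality can still be read from its weights (Martin & Mahoney, 2021). The empirical spectral distributions (ESDs) of trained weight matrices often have densities that decay like $x^{-\alpha}$. Metrics built from $\alpha$ track test performance in vision and language (Martin et al., 2021; Yang et al., 2023), with heavier tails usually indicating better models, down to about $\alpha=2$.

Wilson et al. (2026) look for a statistical reason. From the marginal likelihood of an interpolating model, they derive a free energy that depends only on the last-layer weights $W$. At the optimal prior precision, and up to an additive constant, it is
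$$
\mathcal F(W)=\frac12\log\frac{\text{arithmetic mean of the nonzero eigenvalues of }W^TW}{\text{geometric mean of the same eigenvalues}} .
$$
They find that $\mathcal F$ correlates with the quality of large models. That link is empirical, and it leaves a tension. The free energy measures the spread of the spectrum, so it penalizes the heavy tails that HT-SR rewards. Indeed, in their spectral model its infimum is approached at the light-tailed Marchenko–Pastur (MP) law.

We resolve this tension for last layers that interpolate on fixed features.

> **Theorem (Informal).** Let the outputs be $m\approx\gamma n$ independent Gaussian processes. Assume source and capacity conditions with a matching Bayes rate. Suppose the rescaled weight spectrum converges and has tail exponent $\alpha>2$. Then, outside a set of $n$ of density zero,
> $$
> \text{calibrated test loss}-\text{Bayes loss}=\mathcal F(W)-\Xi_\gamma-\Pi(\alpha)+o_{\mathbb P}(1),
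> $$
> where
> $$
> \Pi(\alpha)=\frac12\Big(\log\frac{\alpha-1}{\alpha-2}-\frac1{\alpha-1}\Big)
> $$
> is the free energy of an exact power law. For $\gamma\ge1$, $\Xi_\gamma$ is the free energy of the MP law. For $\gamma<1$, it is an explicit function of the spectrum.

The formula involves neither the inputs, the features, nor the covariance of the task. The Bayes loss is common to all models trained on the same task, so the formula gives the differences between their test losses.

It also explains the role of the tail. A power law adds $\Pi(\alpha)$ to the free energy and nothing to the test loss. When $\gamma\ge1$ and two models have equal free energy, the one with the heavier tail is therefore better, by a known amount. The correction diverges at $\alpha=2$.

The mechanism is as follows. The negative log marginal likelihood sums the prediction losses at all sample sizes $k<n$, whereas the test loss is only the next term of that sum. The variance of the standardized residuals drifts like $k^{-\theta}$. This drift alone spreads the spectrum into a power law with $\alpha=1+1/\theta$. The tail of one trained matrix thus records the drift and allows it to be subtracted.

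**Contributions.** Under the assumptions above, we:

1. Prove that the limiting weight spectrum is bounded or has an exact power-law tail (Theorem 1).
2. Derive the limiting excess test loss, and the best prior precision, from that spectrum when $\alpha>2$ (Theorem 2).
3. Extend the loss formula to $\alpha\le2$ under a no-saturation condition (Theorem 3).
4. Verify the assumptions for ReLU kernels and Gaussian power-law features, and show that $\alpha$ and $\mathcal F$ can each misrank models (Theorems 4 and 5).

Section 2 reviews earlier work. Section 3 expresses the test loss through the increments of one matrix. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Related work & background

**Weight spectra and model quality.** Hodgkinson et al. (2025) model trained spectra by the high-temperature MP law. Wilson et al. (2026) compute and minimize the limit of their free energy under that law. Martin & Hinrichs (2025) express layer quality as a functional of the ESD, and Martin (2026) argues that $\alpha=2$ is a critical value. Both use approximations from statistical physics. Defilippis et al. (2025) decompose the risk of diagonal and quadratic networks according to the bulk and spikes of the learned spectrum. Their setting includes feature learning, which ours does not, but their formula involves the teacher's eigenvalues. We know of no earlier theorem that recovers the excess test loss exactly from the shape of one trained spectrum when both features and task are unknown.

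**Learning curves of kernel methods.** Source and capacity conditions are the usual route to rates (Caponnetto & De Vito, 2007; Cui et al., 2021). Sharper predictions use population spectra (Sollich, 2001; Cheng & Montanari, 2024) or training data (Jacot et al., 2020). The cost of interpolating with a wrong covariance is classically bounded through the extreme generalized eigenvalues of the true and assumed covariances (Cleveland, 1971; Stein, 1999). That bound diverges for the heavy-tailed spectra studied here.

**Sequential form of the marginal likelihood.** Viewing the log marginal likelihood as a sum of prediction losses is the prequential principle (Dawid, 1984). The decomposition of the trace in Lemma 1 appears in Xu & Stein (2017) and Karvonen (2021). Ameli et al. (2025) use scaling laws for ratios of successive determinants to extrapolate a log-determinant. We go in the opposite direction and deduce the behavior of the increments from a limiting spectrum.

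**Random matrix theory.** We use the MP theorem for general population spectra (Silverstein & Bai, 1995), its inversion (El Karoui, 2008), and the Shannon transform (Tulino & Verdú, 2004).

## 3 Test loss for trained weights

**Notation.** We write $\omega_1(A)\ge\omega_2(A)\ge\cdots$ for the eigenvalues of a positive operator, in the min–max sense, and $\sigma_j(A)$ for singular values. Constants $c,C>0$ do not depend on $n$. For a law $\nu$ on $(0,\infty)$, let $\mathrm{AM}$, $\mathrm{GM}$ and $\mathrm{HM}$ be its arithmetic, geometric and harmonic means. Its free energy is
$$G(\nu)=\tfrac12\log\big(\mathrm{AM}(\nu)/\mathrm{GM}(\nu)\big).$$
A sequence converges *in density* if it converges outside a set of integers of natural density zero.

### 3.1 Interpolation with many outputs

The inputs $x_1,x_2,\dots$ are i.i.d. from an arbitrary distribution. The model has a fixed feature map $\phi$ into a separable Hilbert space, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$ and second moment $S=\mathbb E\,\phi(x)\otimes\phi(x)$. The task has a kernel $K^*$. Let $K_n$ and $K_n^*$ be the Gram matrices of $x_1,\dots,x_n$, and put
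$$a_n=\frac{\det K_{n+1}}{\det K_n},\qquad b_n=\frac{\det K^*_{n+1}}{\det K^*_n}.$$
These are the predictive variances at $x_{n+1}$ under the model and under the task.

**Assumption 1 (Task).** The $m$ coordinates of the target $y(\cdot)$ are independent centered Gaussian processes, independent of the inputs. Their covariance is $K^*(x,x')=\langle\phi(x),\Omega\phi(x')\rangle$ for a bounded operator $\Omega\succeq0$. Each $K_n^*$ is almost surely invertible, and $\log a_n$ and $\log b_n$ are integrable.

Different models for one task have different $\phi$ and $\Omega$, but the same $K^*$. Let $\Phi$ and $Y$ have rows $\phi(x_i)$ and $y(x_i)$ for $i\le n$. As in Wilson et al. (2026), the trained weights are the minimum-norm interpolator $W_n=\Phi^\dagger Y$.

With a Gaussian prior of precision $\lambda$ and zero temperature, the predictive law at $x_{n+1}$ is
$$p_\lambda=\mathcal N\big(W_n^T\phi(x_{n+1}),\,\lambda^{-1}a_nI_m\big).$$
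The **excess test loss** is the calibrated test cross-entropy per output, minus the Bayes optimum:
$$
\ell_n=\min_{\lambda>0}\frac1m\mathbb E\big[-\log p_\lambda(y(x_{n+1}))\big]-\frac12\mathbb E\log(2\pi e\,b_n)\ \ge 0 .
$$
The expectations are over inputs and targets. Call the minimizer $\lambda_n^{\rm opt}$. We also consider the test error and the Bayes error,
$$R_n=m^{-1}\mathbb E\|y(x_{n+1})-W_n^T\phi(x_{n+1})\|^2,\qquad R_n^*=\mathbb E\,b_n .$$

### 3.2 Evaluation of test loss using increments

Let $u_0,u_1,\dots$ be the Gram–Schmidt orthonormalization of $\phi(x_1),\phi(x_2),\dots$, and set
$$M_n=\big(\langle u_i,\Omega u_j\rangle\big)_{0\le i,j<n}.$$

**Lemma 1.** *Under Assumption 1, $W_n^TW_n=Z^TM_nZ$, where $Z$ is an $n\times m$ standard Gaussian matrix independent of the inputs. Define*
$$d_n=\mathbb E\operatorname{Tr}M_{n+1}-\mathbb E\operatorname{Tr}M_n,\qquad g_n=\mathbb E\log\det M_{n+1}-\mathbb E\log\det M_n .$$
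*Then $g_n=\mathbb E\log(b_n/a_n)$, $R_n=\mathbb E[a_n\langle u_n,\Omega u_n\rangle]$, $\lambda^{\rm opt}_n=1/d_n$, and*
$$2\ell_n=\log d_n-g_n. \tag{1}$$

The free energy compares a trace with a log-determinant, and the test loss compares their increments. The task is to recover those increments from a single trained matrix.

## 4 Heavy tails and test loss

From now on $m=\lceil\gamma n\rceil$, with $\gamma\in(0,\infty)$ fixed.

### 4.1 Trained weight spectra

**Assumption 2 (Source and capacity).** There are $p,\eta>0$ and $\theta\ge0$ such that, with $q=p+\theta$,
$$
\omega_j(S)\le Cj^{-1-p},\qquad \omega_j(\Omega)\le Cj^{-\theta},\qquad \sup_{n\ge0}\mathbb E\big[((n+1)^qb_n)^{-\eta}\big]<\infty .
$$

The first two bounds are the capacity and source conditions. The third says that the Bayes variance is not of smaller order than the rate $n^{-q}$ that they suggest. Only orders of magnitude are assumed, and $S$ and $\Omega$ need not commute.

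**Assumption 3 (Limiting spectrum).** The ESD of the $\min(m,n)$ nonzero eigenvalues of $n^{\theta-1}W_n^TW_n$ converges weakly in probability to a deterministic law $\nu$.

This is the analogue of the spectral assumption of Wilson et al. (2026), with no parametric form imposed on $\nu$. Our loss formulas are invariant under rescaling of $\nu$, so the normalization need not be known.

**Theorem 1.** *Let Assumptions 1–3 hold. If $\theta>0$, then for some $c>0$,*
$$\nu((x,\infty))\sim c\,x^{1-\alpha}\quad(x\to\infty),\qquad \alpha=1+1/\theta .$$
*If $\theta=0$, then $\nu$ has bounded support, and we set $\alpha=\infty$. In both cases, if $\gamma<1$, the support of $\nu$ is bounded away from zero.*

So $\theta$ can be read from $\nu$. The proof also shows that the ESD of $n^\theta M_n$ converges to a law $\mu$ determined by $\nu$ and $\gamma$. We call $\mu$ the **denoised spectrum**. It is what remains of $\nu$ once the MP noise due to $Z$ is removed.

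### 4.2 Limiting test loss

We first define the sampling term. For $\gamma\ge1$ it is the free energy of the MP law with ratio $1/\gamma$:
$$
\Xi_\gamma=\tfrac12\big[1+(\gamma-1)\log(1-1/\gamma)\big],\qquad \Xi_1=\tfrac12 . \tag{2}
$$
For $\gamma<1$, let $r(t)=\int(x+t)^{-1}d\nu(x)$. Near $t=0$, use the coordinate $\zeta=1-r(0)/r(t)$ to expand
$$
\big(1-\gamma+\gamma t\,r(t)\big)\frac{r(t)}{r(0)}=\sum_{k\ge1}c_k\zeta^{k-1}. \tag{3}
$$
Each $c_k$ is a rational function of the first $k$ negative moments of $\nu$. For example, $c_1=1-\gamma$ and $c_2=1-\gamma-\gamma(\int x^{-1}d\nu)^2/\int x^{-2}d\nu$. Set
$$
\Xi_\gamma=\frac12\Big[\gamma-(1-\gamma)\log\frac{\mathrm{GM}(\nu)}{\mathrm{HM}(\nu)}-\sum_{k\ge2}\frac{c_k-(1-\gamma)^k}{k}\Big]. \tag{4}
$$
We show in Appendix C that the series converges and has nonnegative terms.

> **Theorem 2.** *Let Assumptions 1–3 hold with $\alpha\in(2,\infty]$, that is, $\theta<1$. Put $\Pi(\infty)=0$.*
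>
> **a.** *The free energy $\mathcal F(W_n)$ converges in probability to $G(\nu)$, and $\ell_n$ converges in density to*
> $$\ell=G(\nu)-\Xi_\gamma-\Pi(\alpha). \tag{5}$$
>
> **b.** *Equivalently, $\ell=G(\mu)-\Pi(\alpha)$. This vanishes if and only if $\mu$ is an exact Pareto law with density exponent $\alpha$ (a point mass when $\alpha=\infty$).*
>
> **c.** *Let $\hat\lambda_n=mn/\|W_n\|_F^2$ be the precision that maximizes the marginal likelihood. Along a set of $n$ of density one, $\lambda_n^{\rm opt}/\hat\lambda_n\to(\alpha-1)/(\alpha-2)$ in probability. The ratio is read as $1$ when $\alpha=\infty$.*

No limit is assumed for the test loss. Its existence is part of the conclusion. Part (b) says that a model pays only for the departure of its denoised spectrum from a pure power law. Part (c) selects the precision without test data.

For $\alpha\le2$, both $G(\nu)$ and the free energy of the Pareto law are infinite. Their difference can still be defined through the Shannon transform
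$$V(z)=\int\log(1+zx)\,d\mu(x).$$
We must exclude saturation, in which the test loss is dominated by the first $o(n)$ directions of the task.

**Assumption 4 (No saturation).** With $\tau_n(\Lambda)=\mathbb E\langle u_n,(n^\theta\Omega-\Lambda)_+u_n\rangle$,
$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\frac1N\sum_{N<n\le2N}\tau_n(\Lambda)=0 .$$

This follows from Assumption 2 when $\theta<1$, which is why Theorem 2 does not list it.

**Theorem 3.** *Let Assumptions 1–4 hold, with any $\alpha\in(1,\infty]$. Then*
$$h=\lim_{z\downarrow0}\Big(\frac{V(z)}z-\theta V'(z)\Big)$$
*exists in $(0,\infty)$, and $\ell_n$ converges in density to*
$$
\ell=\frac12\Big(\log\frac{h}{\mathrm{GM}(\mu)}+\frac1{\alpha-1}\Big). \tag{6}
$$
*If $\alpha\le2$, then $\mathcal F(W_n)\to\infty$ in probability, although $\ell$ is finite.*

### 4.3 Models that satisfy the assumptions

**ReLU networks on the sphere.** Let $x$ be uniform on the sphere $\mathbb S^D\subset\mathbb R^{D+1}$, with $D\ge2$. Let $\mathsf Z_k$ be the reproducing kernel of the spherical harmonics of degree $k$.

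**Theorem 4.** *Let $K=\sum_k\kappa_k\mathsf Z_k$ and $K^*=\sum_k\kappa_k^*\mathsf Z_k$ have positive coefficients, and let the outputs be independent centered Gaussian processes with covariance $K^*$. Suppose that $k^{D(1+p)}\kappa_k$ and $k^{D(1+q)}\kappa^*_k$ have positive finite limits along even $k$ and along odd $k$, where $q\ge p>0$. Then Assumptions 1–3 hold with $\theta=q-p$, for every $\gamma$.*

For bias-free ReLU networks with at least three layers, the neural tangent kernel has coefficients asymptotic to $C_\pm k^{-D-1}$. The kernel of the randomly initialized network has coefficients asymptotic to $C'_\pm k^{-D-3}$. The positive constants depend on the parity of $k$ (Bietti & Bach, 2021, Corollaries 2 and 3).

Suppose an infinitely wide ReLU network is trained in the tangent regime on the outputs of an infinitely wide random ReLU network. Let $W_n$ hold its tangent-feature coefficients. Then $p=1/D$ and $q=3/D$, so
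$$\alpha=1+D/2 .$$
For $D\ge3$, formula (5) therefore holds with no further hypothesis.

**Gaussian power-law features.** Let $x$ have i.i.d. standard Gaussian coordinates. Take $\phi(x)=S^{1/2}x\in\ell^2$, with targets as in Assumption 1 and
$$
S=\operatorname{diag}(s_j),\quad s_j\asymp j^{-1-p},\quad c\operatorname{diag}(j^{-\theta})\preceq\Omega\preceq C\operatorname{diag}(j^{-\theta}),\quad 0\le\theta<2+p, \tag{7}
$$
where $p>0$.

**Theorem 5.** *In model (7), Assumptions 1, 2 and 4 hold. Moreover:*

**a.** *If Assumption 3 holds, then along all $n$, with $\ell$ given by (6),*
$$\ell_n\to\ell\qquad\text{and}\qquad R_n/R_n^*\to e^{2\ell}.$$

**b.** *Assumption 3 holds for every $\gamma$ if $\Omega$ is diagonal and the sequences $j^{1+p}s_j$ and $j^\theta\Omega_{jj}$ are periodic.*

**c.** *There is a single task on which the models of part (b) behave as follows. For each $\alpha\in(2,\infty]$, models with exponent $\alpha$ attain arbitrarily large finite values of $\ell$. There are also two models such that the first has the smaller $\ell$, while its free energy diverges and that of the second converges.*

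For example, when $m=n$ and $\alpha>2$, part (a) reads
$$
\frac{\text{test error}}{\text{Bayes error}}\ \longrightarrow\ \frac{\mathrm{AM}(\nu)}{\mathrm{GM}(\nu)}\cdot\frac{\alpha-2}{\alpha-1}\,\exp\Big(-\frac{\alpha-2}{\alpha-1}\Big).
$$
Part (c) shows that neither the tail exponent nor the free energy can be dropped.

## 5 Conclusion & discussion

For interpolating last layers under Assumptions 1–3 with $\alpha>2$, the free energy of the weights splits into three parts: sampling noise, the free energy of a power law, and the excess test loss. The first two can be computed from the spectrum, and hence so can the third. In this setting the metrics of HT-SR and of Wilson et al. (2026) are two terms of one formula. The restriction to *excess* loss is unavoidable. If $K=K^*$, then $W_n^TW_n$ is a standard Wishart matrix, whatever the Bayes loss is.

**Limitations & future work.** The features do not depend on the training sample, so the theorems do not cover end-to-end feature learning. They concern exact interpolation of Gaussian targets, not classification or ridge regression. In particular, they do not prove the correlations that Wilson et al. (2026) observe for vision and language models.

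The number of outputs must be proportional to $n$. We give no convergence rates, and we expect the series (4) to be hard to estimate when $\gamma$ is small. Outside model (7), convergence of $\ell_n$ is proved only in density. The most useful next step would be an analogue of (1) for features that change as data arrive.

## References

- Ameli, S., van der Heide, C., Hodgkinson, L., Roosta, F., & Mahoney, M. W. (2025). Determinant estimation under memory constraints and neural scaling laws. *ICML*.
- Bietti, A., & Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bordenave, C. (2008). Eigenvalues of Euclidean random matrices. *Random Structures & Algorithms* 33.
- Caponnetto, A., & De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Cheng, C., & Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.
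- Cleveland, W. S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *Ann. Math. Statist.* 42.
- Cui, H., Loureiro, B., Krzakala, F., & Zdeborová, L. (2021). Generalization error rates in kernel regression: The crossover from the noiseless to noisy regime. *NeurIPS*.
- Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dawid, A. P. (1984). Statistical theory: The prequential approach. *J. Roy. Statist. Soc. A* 147.
- Defilippis, L., Xu, Y., Girardin, J., Troiani, E., Erba, V., Zdeborová, L., Loureiro, B., & Krzakala, F. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.
- El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* 36.
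- Guntuboyina, A., & Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14.
- Halko, N., Martinsson, P.-G., & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.
- Hodgkinson, L., Wang, Z., & Mahoney, M. W. (2025). Models of heavy-tailed mechanistic universality. *ICML*.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., & Gabriel, F. (2020). Kernel alignment risk estimator: Risk prediction from training data. *NeurIPS*.
- Karvonen, T. (2021). Estimation of the scale parameter for a misspecified Gaussian process model. arXiv:2110.02810 (later revised with F. Bachoc).
- Martin, C. H. (2026). A spectral renormalization-group view of learning. arXiv:2611.00422.
- Martin, C. H., & Hinrichs, C. (2025). SETOL: A semi-empirical theory of (deep) learning. arXiv:2507.17912.
- Martin, C. H., & Mahoney, M. W. (2021). Implicit self-regularization in deep neural networks. *JMLR* 22.
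- Martin, C. H., Peng, T., & Mahoney, M. W. (2021). Predicting trends in the quality of state-of-the-art neural networks without access to training or testing data. *Nature Communications* 12.
- Narcowich, F. J., Petrushev, P., & Ward, J. D. (2006). Localized tight frames on spheres. *SIAM J. Math. Anal.* 38.
- Silverstein, J. W., & Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Sollich, P. (2001). Gaussian process regression with mismatched models. arXiv:cond-mat/0106475.
- Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.
- Tulino, A. M., & Verdú, S. (2004). *Random Matrix Theory and Wireless Communications*. Now Publishers.
- Wilson, J., van der Heide, C., Hodgkinson, L., Wang, Z., Roosta, F., & Mahoney, M. W. (2026). Why heavy-tailed weight spectra predict model quality. arXiv:2610.13123.
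- Xu, W., & Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5.
- Yang, Y., Theisen, R., Hodgkinson, L., Gonzalez, J. E., Ramchandran, K., Martin, C. H., & Mahoney, M. W. (2023). Test accuracy vs. generalization gap: Model selection in NLP without accessing training or testing data. *KDD*.

# Appendices

## A Derivation of the increment identity

*Proof of Lemma 1.* Let $L$ be the lower triangular matrix of coordinates of $\phi(x_1),\dots,\phi(x_n)$ in the basis $u_0,\dots,u_{n-1}$. Then
$$K_n=LL^T,\qquad K_n^*=LM_nL^T. \tag{8}$$
Given the inputs, $Z=M_n^{-1/2}L^{-1}Y$ is standard Gaussian, and $W_n^TW_n=Y^TK_n^{-1}Y=Z^TM_nZ$. Also $\det M_n=\det K_n^*/\det K_n$, which gives the formula for $g_n$.

Let $P_n$ project onto the span of $\phi(x_1),\dots,\phi(x_n)$, and write $P_n\phi(x_{n+1})=\sum_iv_i\phi(x_i)$. The prediction at $x_{n+1}$ is $\sum_iv_iy(x_i)$, and $(I-P_n)\phi(x_{n+1})=\sqrt{a_n}\,u_n$. Each coordinate of the residual therefore has conditional variance $a_n\langle u_n,\Omega u_n\rangle$. This gives $R_n$.

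Since $d_n=\mathbb E\langle u_n,\Omega u_n\rangle$, the cross-entropy per output is $\frac12[\lambda d_n-\log\lambda+\mathbb E\log(2\pi a_n)]$. It is minimized at $\lambda=1/d_n$, and (1) follows. ∎

## B Derivation of the limiting spectrum

Assumptions 1 and 2 are in force in Appendices B and C. Let $\mu_n$ be the ESD of $n^\theta M_n$. The matrix $M_n$ is a compression of $\Omega$, so
$$\omega_j(n^\theta M_n)\le C(n/j)^\theta. \tag{9}$$
Hence $\mu_n$ lies in the set $\mathcal K$ of laws on $[0,\infty)$ that are stochastically dominated by $CU^{-\theta}$, where $U$ is uniform on $(0,1)$. This set is convex and weakly compact.

We use the following fact repeatedly:

**(M)** For any fixed kernel, the expected logarithm of the predictive variance at $x_{k+1}$, given $x_1,\dots,x_k$, is nonincreasing in $k$.

It holds because conditioning on more points lowers the variance and the inputs are exchangeable.

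### B.1 Logarithmic integrability

Call a sequence of random $n\times n$ matrices $B_n$ *tame* if $\sup_n n^{-1}\mathbb E\sum_j\sigma_j(B_n)^t<\infty$ for some $t>0$.

**Lemma 2.** *For each $z\ge0$, the sequences $n^\theta M_n$ and $n^pK_n+zn^qK_n^*$ are tame, and so are their inverses. Moreover,*
$$A_n:=\mathbb E\log a_n=-p\log n+O(1).$$

*Proof.* Sums and products of tame sequences are tame, because
$$\sigma_{2j-1}(B+B')\le\sigma_j(B)+\sigma_j(B'),\qquad \sigma_{2j-1}(BB')\le\sigma_j(B)\sigma_j(B').$$
We start from three tame sequences.

First, $n^\theta M_n$ is tame by (9).

Second, split $\phi$ after the top $k=\lfloor j/2\rfloor$ eigendirections of $S$. This writes $K_n$ as a matrix of rank at most $k$ plus a positive matrix of expected trace at most $Cnj^{-p}$. Therefore $\mathbb E\,\omega_j(n^pK_n)\le C(n/j)^{1+p}$. So $n^pK_n$ is tame, and so is $n^{p/2}L$.

Third, we may take $\eta\le1$. By concavity, $\operatorname{Tr}(K_n^*)^{-\eta}\le\sum_i[(K_n^*)^{-1}]_{ii}^{\,\eta}$. Each $1/[(K_n^*)^{-1}]_{ii}$ has the law of $b_{n-1}$. So $(n^qK_n^*)^{-1}$ is tame.

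By (8),
$$K_n^*=LM_nL^T,\qquad M_n^{-1}=L^T(K_n^*)^{-1}L,\qquad L^{-1}=M_nL^T(K_n^*)^{-1}.$$
These identities, together with $n^pK_n+zn^qK_n^*\succeq n^pK_n$, give the remaining tameness claims.

It follows that $\sum_{k<n}A_k=\mathbb E\log\det K_n=-pn\log n+O(n)$. By (M), $A_n$ is at most the average of $A_0,\dots,A_{n-1}$ and at least the average of $A_n,\dots,A_{2n-1}$. Both averages equal $-p\log n+O(1)$. ∎

### B.2 The denoised spectrum

We use the MP theorem in the following form, which needs no moment assumption on $\mu$ (Silverstein & Bai, 1995). Let $B_n\succeq0$ be deterministic, with ESD converging to $\mu$. Then the ESD of the $m\times m$ matrix $Z^TB_nZ/n$ converges in probability to a law $\bar\nu=\mathcal M(\mu)$. Its transform $r(t)=\int(x+t)^{-1}d\bar\nu(x)$ satisfies
$$
\psi(\gamma r(t))=\gamma\big(1-t\,r(t)\big)\quad(t>0),\qquad \psi(w):=\int\frac{wx}{1+wx}\,d\mu(x). \tag{10}
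$$
The law $\bar\nu$ includes the zero eigenvalues. In the notation of Assumption 3, $\bar\nu=\nu$ for $\gamma\le1$, and $\bar\nu=\gamma^{-1}\nu+(1-\gamma^{-1})\delta_0$ for $\gamma>1$.

**Lemma 3.** *Assumption 3 holds if and only if $\mu_n$ converges in probability to a deterministic law $\mu$. In that case $\nu$ and $\gamma$ determine $\mu$, and $\int|\log x|\,d\mu<\infty$. Also, $\int f\,d\mu_n\to\int f\,d\mu$ in $L^1$ for $f(x)=\log x$ and $f(x)=\log(1+zx)$, and for $f(x)=x$ if $\theta<1$.*

*Proof.* The MP theorem holds along every convergent deterministic sequence. By a diagonal argument, $\mathcal M$ is therefore continuous on the compact set $\mathcal K$, and the convergence is uniform there. Conditioning on the inputs, the Lévy distance between $\mathcal M(\mu_n)$ and the ESD of $n^{\theta-1}W_n^TW_n$ tends to zero in probability.

By (10), $\bar\nu$ determines the analytic function $\psi$ on an interval, and hence determines $\mu$. So $\mathcal M$ is a homeomorphism of $\mathcal K$ onto its image. This proves the equivalence. The other claims follow from the uniform integrability provided by Lemma 2 and (9). ∎

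### B.3 Proof of Theorem 1

Let $Q$ be the decreasing quantile function of $\mu$. It is positive on $(0,1)$, since $\mu$ has no atom at zero. At its continuity points, $n^\theta\omega_{j}(M_n)\to Q(t)$ in probability whenever $j/n\to t$.

Take continuity points $t<t'$, and put $j=\lceil tn\rceil$ and $k=\lfloor tn/t'\rfloor$. Since $M_k$ is a principal submatrix of $M_n$, we have $\omega_j(M_n)\ge\omega_j(M_k)$. In the limit, $Q(t)\ge(t'/t)^\theta Q(t')$. Thus
$$\tilde Q(t):=t^\theta Q(t)\ \text{ is nonincreasing.} \tag{11}$$
By (9), $\tilde Q$ is bounded. So it has a limit $c_0\in(0,\infty)$ as $t\downarrow0$.

By rotation invariance of $Z$, we may take $M_n$ diagonal with decreasing entries. Let $Z_j$ consist of the first $j$ rows of $Z$. For $j\le k\le\min(m,n)$,
$$
\omega_j(M_n)\,\sigma_{\min}(Z_j)^2\le\omega_j(Z^TM_nZ)\le\omega_j(M_n)\|Z_k\|^2+\omega_k(M_n)\|Z\|^2 .
$$
The singular values of $Z_j$ lie between $|\sqrt m-\sqrt j|$ and $\sqrt m+\sqrt j$, up to $o_{\mathbb P}(\sqrt n)$ (Davidson & Szarek, 2001). Take $j=\lceil tn\rceil$ and $k=\lceil\sqrt t\,n\rceil$ with $t$ small. Up to $o_{\mathbb P}(1)$, the number $n^{\theta-1}\omega_j(W_n^TW_n)$ lies between
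$$
Q(t)(\sqrt\gamma-\sqrt t)^2\qquad\text{and}\qquad Q(t)(\sqrt\gamma+t^{1/4})^2+Ct^{-\theta/2}.
$$
If $\theta>0$, both bounds are asymptotic to $\gamma c_0t^{-\theta}$ as $t\downarrow0$. Inverting the quantile function gives the stated tail.

For any $\theta$, with probability tending to one,
$$n^{\theta-1}\omega_j(W_n^TW_n)\le n^{\theta-1}\|Z\|^2\omega_j(M_n)\le C(n/j)^\theta\quad\text{for all }j\le\min(m,n). \tag{12}$$
This gives bounded support when $\theta=0$.

Finally, let $\gamma<1$. Choose a continuity point $t\in(\gamma,1)$ and put $k=\lceil tn\rceil$. From $Z^TM_nZ\succeq\omega_k(M_n)Z_k^TZ_k$ we get
$$n^{\theta-1}\omega_m(W_n^TW_n)\ge Q(t)(\sqrt t-\sqrt\gamma)^2-o_{\mathbb P}(1). \tag{13}$$
So the support of $\nu$ is bounded away from zero. ∎

## C Derivation of the limiting test loss

Assumption 3 is now also in force. Say that $\xi_n\to\xi$ *in mean* if $N^{-1}\sum_{N<n\le2N}|\xi_n-\xi|\to0$. This implies convergence in density.

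### C.1 Differentiating in the sample size

The trace increments $d_n$ need not be monotone, so we approach them through the Shannon transform. Put
$$F_k(z)=\mathbb E\log\det(I+zM_k),\qquad f_k(z)=F_{k+1}(z)-F_k(z),\qquad H(z)=V(z)-\theta zV'(z).$$
For $0<\varepsilon<1/2$, let $n_\pm=\lfloor(1\pm\varepsilon)n\rfloor$ and $\delta_n(\varepsilon)=A_{n_-}-A_{n_+}\ge0$.

**Lemma 4.** *For every $z>0$, the following limits hold in mean:*
$$f_n(zn^\theta)\to H(z),\qquad g_n+\theta\log n\to\log\mathrm{GM}(\mu)-\theta .$$
*They hold along all $n$ if $\lim_{\varepsilon\downarrow0}\limsup_n\delta_n(\varepsilon)=0$.*

*Proof.* By (8), $f_k(z)+A_k$ is the expected logarithm of the predictive variance for the kernel $K+zK^*$. By (M), it is nonincreasing in $k$. Hence $f_k\le f_n+\delta_n(\varepsilon)$ for $n\le k<n_+$, and $f_k\ge f_n-\delta_n(\varepsilon)$ for $n_-\le k<n$. Summing over $k$, with every function evaluated at $zn^\theta$, gives
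$$
\frac{F_{n_+}-F_n}{n_+-n}-\delta_n(\varepsilon)\ \le\ f_n\ \le\ \frac{F_n-F_{n_-}}{n-n_-}+\delta_n(\varepsilon). \tag{14}
$$

Lemma 3, monotonicity in $z$ and continuity of $V$ give
$$n^{-1}F_{\lfloor tn\rfloor}(zn^\theta)\to tV(zt^{-\theta})\qquad(t>0).$$
The right side has derivative $H(z)$ at $t=1$. So both quotients in (14) tend to $H(z)$ when $n\to\infty$ and then $\varepsilon\downarrow0$.

It remains to control $\delta_n(\varepsilon)$. Each nonnegative difference $A_k-A_{k+1}$ contributes to $\delta_n(\varepsilon)$ for at most $C(\varepsilon N+1)$ values of $n\in(N,2N]$. By Lemma 2,
$$\frac1N\sum_{N<n\le2N}\delta_n(\varepsilon)\le C\Big(\varepsilon+\frac1N\Big)\big(A_{\lfloor N/2\rfloor}-A_{3N}\big)\le C\Big(\varepsilon+\frac1N\Big).$$
This proves the first limit.

For the second, $g_k+A_k=\mathbb E\log b_k$ is also nonincreasing, and
$$n^{-1}\mathbb E\log\det\big(n^\theta M_{\lfloor tn\rfloor}\big)\to t\big(\log\mathrm{GM}(\mu)-\theta\log t\big).$$
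The derivative at $t=1$ is $\log\mathrm{GM}(\mu)-\theta$, and the same argument applies. The last assertion follows directly from (14) and its analogue for $g_n$. ∎

### C.2 Proof of Theorem 3

By the Schur complement formula,
$$
\frac{\det(I+zM_{n+1})}{\det(I+zM_n)}=\frac1{[(I+zM_{n+1})^{-1}]_{nn}}=\min_{w\in u_n+\operatorname{span}(u_0,\dots,u_{n-1})}\langle w,(I+z\Omega)w\rangle .
$$
Taking $w=u_n$ gives $0\le f_n(z)\le zd_n$.

For a lower bound, replace $\Omega$ by $\Omega'=\min(\Omega,\Lambda')$, which can only lower the minimum. The compression $M'$ of $\Omega'$ satisfies $0\preceq M'\preceq\Lambda'I$. Hence $(I+zM')^{-1}\preceq I-zM'/(1+z\Lambda')$. Using $-\log(1-x)\ge x$, we obtain
$$f_n(z)\ge \frac{z\,\mathbb E\langle u_n,\Omega'u_n\rangle}{1+z\Lambda'} .$$
Now replace $z$ by $zn^\theta$ and take $\Lambda'=\Lambda n^{-\theta}$. The two bounds become
$$
0\ \le\ n^\theta d_n-\frac{f_n(zn^\theta)}z\ \le\ \Lambda f_n(zn^\theta)+\tau_n(\Lambda). \tag{15}
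$$

Let $\tau(\Lambda)$ be the upper limit in Assumption 4. By Lemma 4,
$$\limsup_{N\to\infty}\frac1N\sum_{N<n\le2N}\Big|n^\theta d_n-\frac{H(z)}z\Big|\le\Lambda H(z)+\tau(\Lambda).$$
Since $0\le H\le V$, we have $H(z)\to0$ as $z\downarrow0$. Choosing first $\Lambda$ large and then $z$ small makes the right side arbitrarily small. By the triangle inequality, $H(z)/z$ is Cauchy as $z\downarrow0$. So it has a finite limit $h$, and
$$n^\theta d_n\to h\quad\text{in mean.} \tag{16}$$

By (1), $2\ell_n=\log(n^\theta d_n)-(g_n+\theta\log n)$. Because $\ell_n\ge0$, Lemma 4 forces $h>0$. Formula (6) now follows from (16) and Lemma 4.

If $\alpha\le2$, then $\mathrm{AM}(\nu)=\infty$ by Theorem 1. The arithmetic mean of the rescaled eigenvalues therefore diverges in probability. Their geometric mean is bounded above in probability by (12). So $\mathcal F(W_n)\to\infty$. ∎

### C.3 Proof of Theorem 2

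**No saturation.** The $u_n$ are orthonormal, so
$$
\sum_{N<n\le2N}\tau_n(\Lambda)\le\operatorname{Tr}\big((2N)^\theta\Omega-\Lambda\big)_+\le2N\int_0^\infty(Ct^{-\theta}-\Lambda)_+\,dt .
$$
For $\theta<1$, the integral tends to zero as $\Lambda\to\infty$. Thus Theorem 3 applies.

**The Pareto term.** By dominated convergence, $h=(1-\theta)\mathrm{AM}(\mu)$. The Pareto variable $U^{-\theta}$ has arithmetic mean $1/(1-\theta)$ and geometric mean $e^\theta$, so its free energy is $\Pi(\alpha)$. Hence (6) becomes $\ell=G(\mu)-\Pi(\alpha)$. In terms of the function in (11),
$$
2\ell=\log\int_0^1(1-\theta)t^{-\theta}\tilde Q\,dt-\int_0^1\log\tilde Q\,dt\ \ge\ \log\int_0^1\tilde Q\,dt-\int_0^1\log\tilde Q\,dt\ \ge\ 0 .
$$
The first inequality is Chebyshev's inequality for two nonincreasing functions. The second is Jensen's. So $\ell=0$ exactly when $\tilde Q$ is constant, which proves (b).

**The sampling term.** We show that $G(\mu)=G(\nu)-\Xi_\gamma$. Multiply (10) by $t$ and let $t\to\infty$. This gives $\int x\,d\bar\nu=\mathrm{AM}(\mu)$, so
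$$\mathrm{AM}(\nu)=\max(\gamma,1)\,\mathrm{AM}(\mu).$$
Next, with $r=r(t)$,
$$
\int\log(x+t)\,d\bar\nu(x)=\gamma^{-1}V(\gamma r)-\log r+tr-1 . \tag{17}
$$
Indeed, (10) says that $V'(\gamma r)=1/r-t$, so both sides have derivative $r(t)$. Both also equal $\log t+o(1)$ as $t\to\infty$.

*Case $\gamma\ge1$.* Since $\psi<1$, equation (10) forces $r(t)\to\infty$ as $t\downarrow0$. Then $\psi(\gamma r)\to1$, and so $tr\to1-1/\gamma$. Insert $V(w)=\log w+\log\mathrm{GM}(\mu)+o(1)$, valid as $w\to\infty$, into (17). Letting $t\downarrow0$ gives
$$
\log\mathrm{GM}(\nu)=\log\mathrm{GM}(\mu)+\log\gamma-1-(\gamma-1)\log(1-1/\gamma). \tag{18}
$$
This is the claim, with $\Xi_\gamma$ as in (2).

*Case $\gamma<1$.* Here $r(0)=1/\mathrm{HM}(\nu)$ is finite. Put $w_0=\gamma r(0)$ and $v(x)=1/(1+w_0x)$. By (10), $\int v\,d\mu=1-\gamma$. Since $\gamma r(t)=w_0/(1-\zeta)$,
$$
1-\gamma+\gamma t\,r(t)=1-\psi\Big(\frac{w_0}{1-\zeta}\Big)=(1-\zeta)\int\frac{v}{1-\zeta v}\,d\mu .
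$$
Comparison with (3) shows that $c_k=\int v^k\,d\mu$. By Jensen's inequality, $c_k\ge(1-\gamma)^k$.

Now integrate the identity $\log x=\log(1+w_0x)-\log w_0+\log(1-v)$ against $\mu$. All terms are integrable by Lemma 3, and
$$\log\mathrm{GM}(\mu)=V(w_0)-\log w_0-\sum_{k\ge1}\frac{c_k}k .$$
In particular, the series converges. At $t=0$, (17) gives $V(w_0)=\gamma[\log\mathrm{GM}(\nu)+\log r(0)+1]$. Also $-\log\gamma=\sum_{k\ge1}(1-\gamma)^k/k$. Therefore
$$
\log\mathrm{GM}(\mu)=\gamma\log\mathrm{GM}(\nu)+(1-\gamma)\log\mathrm{HM}(\nu)+\gamma-\sum_{k\ge2}\frac{c_k-(1-\gamma)^k}k .
$$
This is the claim, with $\Xi_\gamma$ as in (4). Formula (5) follows.

**The empirical free energy.** Given the inputs, $\|W_n\|_F^2/(m\operatorname{Tr}M_n)$ has mean one and variance at most $2/m$. By Lemma 3,
$$n^\theta\|W_n\|_F^2/(mn)\to\mathrm{AM}(\mu)\quad\text{in probability.} \tag{19}$$
So the arithmetic mean of the rescaled nonzero eigenvalues converges to $\mathrm{AM}(\nu)$.

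For $\gamma<1$, their geometric mean converges to $\mathrm{GM}(\nu)$ by (12) and (13). For $\gamma\ge1$, their product is $\det(n^\theta M_n)\det(ZZ^T/n)$. The determinant of $ZZ^T$ is a product of independent $\chi^2_{m-k}$ variables, $0\le k<n$. Hence, in probability,
$$\frac1n\log\det\frac{ZZ^T}n\to\int_0^1\log(\gamma-t)\,dt=\log\gamma-1-(\gamma-1)\log(1-1/\gamma).$$
By Lemma 3 and (18), the geometric mean again converges to $\mathrm{GM}(\nu)$. This completes (a).

Finally, (16) and (19) give $\lambda_n^{\rm opt}/\hat\lambda_n\to1/(1-\theta)$ along a set of density one, which is (c). ∎

## D Proofs for the examples

In both examples $b_n\le\|\Omega\|a_n\le\|\Omega\|\,\|\phi(x_{n+1})\|^2$. The invertibility and integrability required by Assumption 1 thus follow from the bounds in Assumption 2.

### D.1 A criterion for Assumption 3

**Lemma 5.** *Let Assumptions 1 and 2 hold. Suppose that, for every $z\ge0$, the expected ESD of $B_n(z)=n^pK_n+zn^qK_n^*$ converges weakly. Then Assumption 3 holds for every $\gamma$.*

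*Proof.* By Lemma 2, $n^{-1}\mathbb E\log\det B_n(z)$ converges. Subtract its value at $z=0$ and use (8). It follows that $\int\log(1+zx)\,d(\mathbb E\mu_n)$ converges for every $z$. These functionals are continuous on the compact set $\mathcal K$ and separate its points. So $\mathbb E\mu_n$ converges.

For concentration we argue as in Guntuboyina & Leeb (2009). Replace one input. The spectra of $M_n$ before and after the change both interlace that of the compression of $\Omega$ to the span of the other $n-1$ feature vectors. So the distribution function of $\mu_n$ changes by at most $1/n$. McDiarmid's inequality shows that $\mu_n$ converges in probability. Now apply Lemma 3. ∎

To check the criterion we truncate. A perturbation of rank $\varepsilon n$ moves the distribution function of an ESD by at most $\varepsilon$. A perturbation of trace norm $\varepsilon n$ moves the ESD by at most $\varepsilon$ in Wasserstein distance.

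### D.2 Proof of Theorem 4

**Assumption 2.** The harmonics of degree $k$ have dimension asymptotic to $ck^{D-1}$. In the harmonic basis, $S$ and $\Omega$ are diagonal with entries $\kappa_k$ and $\kappa_k^*/\kappa_k$. This gives the two eigenvalue bounds.

The reproducing kernel Hilbert space of $K^*$ is the Sobolev space of order $D(1+q)/2$, with equivalent norm. Moreover, $b_n$ is the supremum of $f(x_{n+1})^2/\|f\|^2$ over the functions $f$ in this space that vanish at $x_1,\dots,x_n$.

Let $\Delta$ be the distance from $x_{n+1}$ to the nearest earlier input, capped at $1$. A smooth bump of height one and radius $\Delta$ has squared norm at most $C\Delta^{-Dq}$. So $b_n\ge c\Delta^{Dq}$. A union bound gives $\mathbb P((n+1)\Delta^D\le t)\le Ct$. The third condition therefore holds for every $\eta<1/q$.

**Truncation.** Put $N=n^{1/D}$ and $\tilde k=k+(D-1)/2$. The matrix $B_n(z)$ is the Gram matrix of the kernel
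$$n^{-1}\sum_k\big(n^{1+p}\kappa_k+zn^{1+q}\kappa_k^*\big)\mathsf Z_k .$$
Multiply the coefficients by a smooth cutoff in $\tilde k/N$ that equals one on $[\varepsilon,1/\varepsilon]$ and vanishes outside $[\varepsilon/2,2/\varepsilon]$. The low-degree part removed has rank $O(\varepsilon^Dn)$. The high-degree part removed has trace $O(\varepsilon^{Dp}n)$.

The remaining coefficients equal $w_\pm(\tilde k/N)+o(1)$ uniformly, where $w_\pm\in C_c^\infty(0,\infty)$ and the sign is the parity of $k$. The error has trace norm $o(n)$. Since $\mathsf Z_k(x,-x')=(-1)^k\mathsf Z_k(x,x')$, it suffices to treat the Gram matrix $\tilde B_n$ of a kernel
$$
J_n^{(1)}(x,x')+J_n^{(2)}(x,-x'),\qquad J^{(i)}_n=n^{-1}\sum_kw_i(\tilde k/N)\,\mathsf Z_k,\quad w_i\in C_c^\infty(0,\infty).
$$

Such kernels satisfy $|J^{(i)}_n(x,x')|\le C_a(1+N\operatorname{dist}(x,x'))^{-a}$ for every $a$ (Narcowich et al., 2006). They also converge locally uniformly as functions of $N\operatorname{dist}(x,x')$. This follows from the Mehler–Heine formula for Gegenbauer polynomials and convergence of Riemann sums.

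**Moments.** We use the moment method, as for Euclidean random matrices (Bordenave, 2008). Expand $n^{-1}\mathbb E\operatorname{Tr}\tilde B_n^{\,l}$ according to which of the $l$ indices coincide. There are at most $l^l$ patterns. A pattern with $b$ distinct indices contributes $(1+o(1))n^{b-1}$ times the expectation of a product of kernels along a connected graph on $b$ vertices.

Expand each edge into its two terms and choose a spanning tree. Changing the signs of some vertices, we may assume that no tree edge involves an antipode. Fix one vertex, and rescale normal coordinates around it by $N$. The Jacobian absorbs $n^{b-1}$.

Each edge factor now converges pointwise, with limit zero if it involves an antipode. The tree edges supply an integrable majorant. So the contribution converges. Integrating out the leaves of the tree one at a time bounds it by $C^l$.

The moments therefore converge to limits bounded by $(Cl)^l$, which satisfy Carleman's condition. So the expected ESD of $\tilde B_n$ converges. Let $\varepsilon\downarrow0$ and apply Lemma 5. ∎

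### D.3 Proof of Theorem 5

**Predictive variances.** Let $T_n=S^{1/2}(I-P_n)S^{1/2}$ and $\rho_n=\|T_n\|$. Then $a_n=\langle x_{n+1},T_nx_{n+1}\rangle$. Since $S-T_n$ has rank at most $n$, we have $\omega_j(T_n)\ge\omega_{n+j}(S)$. Thus $a_n$ stochastically dominates $c(n+1)^{-1-p}\chi^2_{n+1}$.

The variable $b_n$ is the same quantity for the Gaussian features $\Omega^{1/2}\phi(x)$. Their covariance has eigenvalues of order $j^{-1-q}$. So every estimate on $a_n$ also holds for $b_n$, with $q$ in place of $p$. In particular, Assumption 2 holds with $\eta=1/4$.

We bound $\rho_n$ as in Halko et al. (2011, Sections 9–10). Let $X$ have rows $x_1,\dots,x_n$. Split its columns into blocks $X'$ and $X''$ after column $\lfloor n/2\rfloor$, and let $S''$ be the block of $S$ corresponding to $X''$. A vector $f$ orthogonal to all training features satisfies $XS^{1/2}f=0$. Hence
$$\rho_n\le\|S''\|+\|X''(S'')^{1/2}\|^2/\sigma_{\min}(X')^2 .$$
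For fixed $l$ and large $n$, the standard Gaussian estimates give $\|X''(S'')^{1/2}\|=O(n^{-p/2})$ and $1/\sigma_{\min}(X')=O(n^{-1/2})$ in $L^l$. Also $\operatorname{Tr}T_n\le n\rho_n+\sum_{j>n}\omega_j(S)$. Therefore
$$
\|\rho_n\|_{L^l}\le Cn^{-1-p},\qquad\|\operatorname{Tr}T_n\|_{L^l}\le Cn^{-p},\qquad\|1/a_n\|_{L^l}\le Cn^p. \tag{20}
$$

Given the training inputs, $a_n$ has mean $\operatorname{Tr}T_n$ and variance at most $2\rho_n\operatorname{Tr}T_n$. Moreover,
$$0\le\operatorname{Tr}T_n-\operatorname{Tr}T_{n+1}=\langle u_n,Su_n\rangle\le\rho_n .$$
The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{Tr}T_n)\le n\,\mathbb E\rho_{n-1}^2$. We conclude that
$$
\mathbb Ea_n\asymp n^{-p},\qquad\operatorname{Var}a_n\le Cn^{-1-2p},\qquad0\le\mathbb Ea_n-\mathbb Ea_{n+1}\le Cn^{-1-p}. \tag{21}
$$
With the negative moments in (20), this yields
$$A_n=\log\mathbb Ea_n+o(1),\qquad\delta_n(\varepsilon)\le C\varepsilon+o(1). \tag{22}$$

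**No saturation.** Fix a deterministic vector $f$. Given the training inputs, $\sqrt{a_n}\langle u_n,f\rangle$ is centered Gaussian with variance at most $\rho_n\|(I-P_n)f\|^2$. For the coordinate vectors, $\|(I-P_n)e_j\|^2\le\rho_n/s_j$. By (20) and Hölder's inequality,
$$
\|\langle u_n,f\rangle^2\|_{L^2}\le\frac Cn\|f\|^2,\qquad\|\langle u_n,e_j\rangle^2\|_{L^2}\le\frac Cn\Big(\frac jn\Big)^{1+p}. \tag{23}
$$

If $\theta=0$, then $\tau_n(\Lambda)=0$ for large $\Lambda$. Otherwise let $\Omega_\Lambda=(n^\theta\Omega-\Lambda)_+$. This operator has rank at most $Cn\Lambda^{-1/\theta}$, and $0\preceq\Omega_\Lambda\preceq C\operatorname{diag}((n/j)^\theta)$.

Split $u_n=u'+u''$ after coordinate $\lfloor\varepsilon n\rfloor$. Then $\langle u_n,\Omega_\Lambda u_n\rangle\le2\langle u',\Omega_\Lambda u'\rangle+2\langle u'',\Omega_\Lambda u''\rangle$. For $u'$, use the second bound in (23). For $u''$, note that the relevant block of $\Omega_\Lambda$ has trace at most $C\varepsilon^{-\theta}n\Lambda^{-1/\theta}$, and apply the first bound to its eigenvectors. This gives
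$$\tau_n(\Lambda)\le C\varepsilon^{2+p-\theta}+C\varepsilon^{-\theta}\Lambda^{-1/\theta}.$$
Since $\theta<2+p$, we obtain
$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\tau_n(\Lambda)=0, \tag{24}$$
which implies Assumption 4.

**Part (a).** By (22), the limits in Lemma 4 hold along all $n$. By (15) and (24), so does (16). Hence $\ell_n\to\ell$.

By (7), $\langle u_n,\Omega u_n\rangle\le C\sum_{j\le n}j^{-\theta}\langle u_n,e_j\rangle^2+Cn^{-\theta}$. By (23), this is $O(n^{-\theta})$ in $L^2$. Lemma 1, the Cauchy–Schwarz inequality and (21) now give
$$R_n=d_n\,\mathbb Ea_n+O(n^{-q-1/2})=(1+o(1))\,d_n\,\mathbb Ea_n .$$
By (22) and its analogue for $b_n$, we have $g_n=\log(R_n^*/\mathbb Ea_n)+o(1)$. So (1) gives $2\ell_n=\log(R_n/R_n^*)+o(1)$.

**Part (b).** Let $X_j\in\mathbb R^n$ be the columns of $X$. Then
$$B_n(z)=\frac1n\sum_jn^{1+p}s_j\big(1+zn^\theta\Omega_{jj}\big)X_jX_j^T .$$
The terms with $j\le\varepsilon n$ have total rank at most $\varepsilon n$. Those with $j>n/\varepsilon$ have expected trace $O(\varepsilon^pn)$. By periodicity, the empirical law of the remaining coefficients converges, so the MP theorem applies to the remaining sum. Let $\varepsilon\downarrow0$ and apply Lemma 5.

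**Part (c).** Fix the task $K^*(x,x')=\sum_jj^{-3}x^{(j)}x'^{(j)}$, where $x^{(j)}$ is the $j$-th coordinate. For $\theta\in[0,1]$ and $\varepsilon\in(0,1]$, put $p=2-\theta$ and
$$s_j=j^{-1-p}\ \ (j\text{ even}),\qquad s_j=\varepsilon j^{-1-p}\ \ (j\text{ odd}),\qquad\Omega_{jj}=j^{-3}/s_j .$$
All these models satisfy (7) and the condition in part (b). We show that $\ell\to\infty$ as $\varepsilon\downarrow0$, for each fixed $\theta<1$. Constants below do not depend on $\varepsilon$.

The even coordinates alone give $A_n\ge-p\log n-C$. So $\mathrm{GM}(\mu)\le C$, by Lemma 4.

For the arithmetic mean, put $K^{(j)}=K_n-s_jX_jX_j^T$ and $U_j=X_j^T(K^{(j)})^{-1}X_j$. By the Sherman–Morrison formula,
$$\operatorname{Tr}M_n=\sum_jj^{-3}X_j^TK_n^{-1}X_j=\sum_j\frac{j^{-3}}{s_j+1/U_j}.$$
Let $v$ be the component of $X_j$ orthogonal to all $X_i$ with $i\le n/2$ and $i\ne j$. By the Cauchy–Schwarz inequality, $1/U_j\le v^TK^{(j)}v/\|v\|^4$. The other columns are independent of $v$, so
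$$\mathbb E[1/U_j]\le\mathbb E\|v\|^{-2}\sum_{i>n/2}s_i\le Cn^{-1-p}.$$
Apply Jensen's inequality, and keep only the odd $j\ge\varepsilon^{1/(1+p)}n$, for which $s_j\le n^{-1-p}$. For large $n$ this gives $\mathbb E\operatorname{Tr}M_n\ge c\,\varepsilon^{-2/(1+p)}n^{1-\theta}$. Thus $\mathrm{AM}(\mu)\to\infty$ as $\varepsilon\downarrow0$, and $\ell\to\infty$ by Theorem 2(b). This proves the first claim.

For the second claim, take first the model with $\theta=1$ and $\varepsilon=1$. By Theorem 3, its $\ell$ is finite and its free energy diverges. Take next the model with $\theta=0$ and $\varepsilon$ so small that its $\ell$ is larger. Its free energy converges, by Theorem 2(a). ∎
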